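\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf A short proof of the maximum principle for a stochastic system with small delay and a convex terminal state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the maximum principle of Wen and Shi for a controlled stochastic differential delayed equation whose terminal state must lie in a convex set.
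As in their work, the coefficients are continuously differentiable with the usual bounds, the diffusion is invertible in the control, and the delay is small enough for the backward state equation and its adjoint to be well posed.
To each candidate multiplier we attach one projected gradient step.
Brouwer's theorem then yields a multiplier whose step is zero, and this is the pointwise maximum principle.
The proof uses no variational equation, no Ekeland principle and no separation argument.
Two examples show that some restriction on the delay is necessary, and that the adjoint equation needs one more term when the transformed running cost depends on the delayed state.
\end{abstract}

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, backward stochastic differential equations (BSDEs in short) have been a basic tool of stochastic control.
Delong and Imkeller \cite{DI} introduced BSDEs with time-delayed generators.
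For delayed control systems, Chen and Wu \cite{CW} proved a maximum principle in the forward case.
Chen and Huang \cite{CH} treated the backward case, where the adjoint is a time-advanced stochastic differential equation (SDE in short).

Wen and Shi \cite{WS} considered the stochastic differential delayed equation
\begin{equation}\label{sdde}
\begin{cases}
dX(t)=b(t,X(t),X(t-\delta),u(t))\,dt+\sigma(t,X(t),X(t-\delta),u(t))\,dW(t), & 0\le t\le T;\\
X(t)=\eta(t), & -\delta\le t\le 0,
\end{cases}
\end{equation}
under the constraint $X(T)\in K$ a.s., where $K\subset\R^n$ is convex and $\sigma$ is invertible in $u$.
Following El Karoui, Peng and Quenez \cite{EPQ} and Ji and Zhou \cite{JZ}, they take $\xi=X(T)$ as the control, so that $X(0)=\eta(0)$ becomes a constraint.
Their main result \cite[Theorem 3.10]{WS} attaches to an optimal $\xi^*$ a multiplier $h=(h_0,h_1)\ne0$, with $h_0\ge0$, such that
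\begin{equation}\label{intro}
\ip{p_h}{\xi-\xi^*}\ge0\quad\text{a.s., for every square integrable $K$-valued }\xi .
\end{equation}
Here $p_h=m_h(T)+h_0\phi_x(\xi^*)$, where $m_h$ is the adjoint process and $\phi$ is the terminal cost.

The proof in \cite{WS} has four stages.
The state is first differentiated by means of a variational equation.
Ekeland's principle is then applied to a penalized cost, which is expanded at the approximate minimizers, in two cases, before a passage to the limit.
Next, duality eliminates the variational equation.
Finally, an inequality in expectation is localized in $\omega$.
Ekeland's principle is also the basis of \cite{JZ,WX} and of the recent paper of Campi, Di Persio and Vardanyan \cite{CDV}.

Our proof has two steps.
First, It\^o's formula, applied to the difference of two actual states, shows that $p_h$ is the gradient of the Lagrangian at $\xi^*$.
Second, let $\Pi$ be the projection onto $\overline K$ and put
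\[
v_h=\Pi(\xi^*-p_h)-\xi^*.
\]
Then \eqref{intro} holds as soon as $v_h=0$.
To first order, a step $\rho v_h$ lowers the Lagrangian of $h$ by at least $\rho E|v_h|^2$.
But Brouwer's theorem gives, for each $\rho$, a normalized $h$ whose step does not lower its Lagrangian.
Hence some $v_h$ vanishes.
We never differentiate the state, we expand at the single point $\xi^*$, and the conclusion is pointwise from the start.
The running cost is included throughout, and $K$ need not be closed.
The price is Brouwer's theorem in $\R^n$, which for $n=1$ is the intermediate value theorem.

Several ingredients are borrowed.
The duality and the weighted-norm estimate, which we reprove, are those of \cite{CH,DI}.
The computation in the first step is familiar from proofs of sufficient conditions, for example in \cite{CH}.
Fixed point theorems have long been used for multiplier rules; see Halkin \cite{Ha}, and Yilmaz \cite{Yi}, who follows a method of Michel.
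There the fixed point serves to construct a better feasible point, and the multiplier comes from a separate convexity argument.
Here the fixed point is itself an approximate multiplier.
Our map of the ball is the one in the usual proof of the Hartman--Stampacchia theorem \cite{HS}.
That theorem is applied in \cite{BDT} to multiplier equations with one linear constraint.
Replacing exact optimization by a continuous improving step, so that Brouwer's theorem applies, is an idea of Nash \cite{Na} and Geanakoplos \cite{Ge}.
Our contribution is to combine these ideas into a direct proof of \eqref{intro}.

Two points in the statement of \cite{WS} need to be made explicit.
The delay is assumed there to be small, through Propositions 2.1 and 2.2 of that paper, and we keep this assumption.
Also, the transformed running cost is written there without the delayed state, although it can inherit this argument from $\sigma$.
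We allow such a dependence, which adds one term to the adjoint equation.
When it is absent, our adjoint equation is exactly that of \cite{WS}.

Section 2 contains the duality formula and the well-posedness of the two equations.
Section 3 states the problem and proves the maximum principle.
Section 4 gives an example for each of the two points just mentioned.

\section{Preliminaries}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,P)$, with augmented natural filtration $\mathbb F=\{\F_t\}$.
Fix $T>0$, $\delta>0$ and a continuous function $\eta:[-\delta,0]\to\R^n$.
We use the following notation:
\begin{itemize}
\item $\V=\R^n\times\R^n\times\R^{n\times d}$, with the Euclidean norm and generic point $\theta=(x,x_\delta,q)$;
\item $L^2(\F_T;\R^n)$ is the space of $\F_T$-measurable $\xi$ with $\|\xi\|^2=E|\xi|^2<\infty$;
\item $\LF(0,T;\cdot)$ is the space of progressively measurable $\psi$ with $\|\psi\|^2=E\int_0^T|\psi|^2dt<\infty$. It has the equivalent norms $\|\psi\|_\beta^2=E\int_0^Te^{\beta t}|\psi|^2dt$, $\beta\in\R$.
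\end{itemize}

For $\zeta\in L^2(\F_T;\R^n)$ and $g\in\LF(0,T;\R^n)$, martingale representation gives a unique square integrable adapted pair $(Y,Z)$ with
\[
-dY=g\,dt-Z\,dW\ \text{ on }[0,T],\qquad Y(T)=\zeta .
\]
Put $Y=0$ on $[-\delta,0)$ and $S(\zeta,g)=(Y,Y(\cdot-\delta),Z)$.
For $\psi=(\psi_1,\psi_2,\psi_3)\in\LF(0,T;\V)$, extended by zero after $T$, put
\[
(R\psi)(t)=\int_0^t\big(\psi_1(s)+E^{\F_s}[\psi_2(s+\delta)]\big)ds+\int_0^t\psi_3(s)\,dW(s).
\]

\begin{lemma}\label{dual}
If $c\in\R^n$ and $m=c+R\psi$, then
\begin{equation}\label{duality}
E\ip{m(T)}{\zeta}-\ip{c}{Y(0)}=E\int_0^T\big(\ip{\psi}{S(\zeta,g)}-\ip{m}{g}\big)dt .
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\ip mY$.
The stochastic integrals have mean zero, since $\sup_t|m|$ and $\sup_t|Y|$ are square integrable.
As $Y$ is adapted, $Y=0$ before $0$ and $\psi_2=0$ after $T$, the advanced term is
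\[
E\int_0^T\ip{E^{\F_t}[\psi_2(t+\delta)]}{Y(t)}dt=E\int_0^T\ip{\psi_2(t)}{Y(t-\delta)}dt .\qedhere
\]
\end{proof}

Now consider the time-delayed BSDE
\begin{equation}\label{bsde}
\begin{cases}
-dX(t)=f(t,X(t),X(t-\delta),q(t))\,dt-q(t)\,dW(t), & 0\le t\le T;\\
X(T)=\xi,\quad X(t)=\eta(t), & -\delta\le t<0,
\end{cases}
\end{equation}
under the following condition.
\begin{itemize}
\item[\textbf{(H2.1)}] The function $f:[0,T]\times\V\to\R^n$ is measurable and $L$-Lipschitz in $\theta$, and $f(\cdot,0)$ is square integrable.
\end{itemize}

\begin{proposition}\label{wp}
Let (H2.1) hold and let $\delta\le(8+4L^2)^{-1}$.
\begin{itemize}
\item[(i)] For each $\xi\in L^2(\F_T;\R^n)$, Eq.~\eqref{bsde} has a unique solution $\Theta^\xi=(X^\xi,X^\xi(\cdot-\delta),q^\xi)$ in $\LF(0,T;\V)$. There is a constant $C$ such that, for all $\xi,\xi'$,
\begin{equation}\label{lip}
|X^\xi(0)-X^{\xi'}(0)|+\|\Theta^\xi-\Theta^{\xi'}\|\le C\|\xi-\xi'\| .
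\end{equation}
\item[(ii)] Let $A$ be a progressively measurable process of linear maps $\R^n\to\V$ of operator norm at most $L$.
For all $c\in\R^n$ and $\psi\in\LF(0,T;\V)$, the time-advanced SDE $m=c+R(Am+\psi)$ has a unique solution in $\LF(0,T;\R^n)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\beta=8+4L^2$, so that $2L^2/\beta\le1/2$ and $1+e^{\beta\delta}\le\beta/2$.
It\^o's formula for $e^{\beta t}|Y|^2$ gives
\[
|Y(0)|^2+\beta\|Y\|_\beta^2+\|Z\|_\beta^2=e^{\beta T}\|\zeta\|^2+2E\int_0^Te^{\beta t}\ip Yg\,dt .
\]
Using $2\ip Yg\le\frac\beta2|Y|^2+\frac2\beta|g|^2$ and $\|Y(\cdot-\delta)\|_\beta^2\le e^{\beta\delta}\|Y\|_\beta^2$, we get
\begin{equation}\label{energy}
|Y(0)|^2+\|S(\zeta,g)\|_\beta^2\le e^{\beta T}\|\zeta\|^2+\tfrac2\beta\|g\|_\beta^2 .
\end{equation}

(i) Eq.~\eqref{bsde} reads $\Theta=\Theta_0+S(\xi,f(\cdot,\Theta))$, where $\Theta_0(t)=(0,\eta(t-\delta)\mathbf 1_{\{t<\delta\}},0)$.
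By \eqref{energy}, the right side is a contraction in $\Theta$ for $\|\cdot\|_\beta$.
Applying \eqref{energy} to the difference of two solutions, and absorbing the last term on the left, gives \eqref{lip}.

(ii) Take $c=0$, $\zeta=0$ and $g=e^{-\beta t}R\psi$ in \eqref{duality}. By \eqref{energy},
\[
\|R\psi\|_{-\beta}^2\le\|\psi\|_{-\beta}\|S(0,g)\|_\beta\le\sqrt{2/\beta}\,\|\psi\|_{-\beta}\|R\psi\|_{-\beta}
\]
for every $\psi$. Hence $m\mapsto c+R(Am+\psi)$ is a contraction for $\|\cdot\|_{-\beta}$.
\end{proof}

We also need two textbook facts about a nonempty convex set $K\subset\R^n$.
The nearest point projection $\Pi$ onto $\overline K$ is $1$-Lipschitz, and
\begin{equation}\label{proj}
\ip{\Pi z-z}{k-\Pi z}\ge0\qquad(z\in\R^n,\ k\in\overline K).
\end{equation}
Moreover, $K$ has a relative interior point $k_0$, and
\begin{equation}\label{ri}
(1-s)k+sk_0\in K\qquad(k\in\overline K,\ 0<s\le1);
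\end{equation}
see \cite[Theorems 6.1 and 6.2]{Ro}.
Our last tool is Brouwer's theorem \cite{Br}.

\begin{proposition}\label{brouwer}
Every continuous map of the closed unit ball of $\R^n$ into itself has a fixed point.
\end{proposition}

\section{Main result}

\subsection{Problem formulation}

The admissible controls form the space $\mathcal U_{ad}=\LF(0,T;\R^{n\times d})$.
The state solves \eqref{sdde}, with $b:[0,T]\times\V\to\R^n$ and $\sigma:[0,T]\times\V\to\R^{n\times d}$.
The cost is
\[
J(u(\cdot))=E\Big[\int_0^T\widetilde l(t,X(t),u(t))\,dt+\phi(X(T))\Big],
\]
with $\widetilde l$ and $\phi$ real valued.
All four functions are Borel.
So that the state and the cost are defined, $b(\cdot,0)$ and $\sigma(\cdot,0)$ are taken to be square integrable, and $\widetilde l(\cdot,0,0)$ integrable.
We assume:
\begin{itemize}
\item[\textbf{(H3.1)}] For each $t$, the functions $b,\sigma,\widetilde l,\phi$ are $C^1$ in $(x,x_\delta,u)$. The derivatives of $b$ and $\sigma$ are uniformly bounded.
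\item[\textbf{(H3.2)}] $|\widetilde l_x|+|\widetilde l_u|\le C(1+|x|+|u|)$ and $|\phi_x|\le C(1+|x|)$.
\end{itemize}
For a nonempty convex set $K\subset\R^n$, we consider
\[
\textbf{Problem A:}\qquad\text{minimize }J(u(\cdot))\ \text{ subject to }u(\cdot)\in\mathcal U_{ad},\ X(T)\in K\text{ a.s.}
\]

\subsection{Time-delayed backward formulation}

The reformulation in \cite{WS} rests on the next assumption.
\begin{itemize}
\item[\textbf{(H3.3)}] For some $\alpha>0$ and all values of the arguments,
$|\sigma(t,x,x_\delta,u_1)-\sigma(t,x,x_\delta,u_2)|\ge\alpha|u_1-u_2|$.
\end{itemize}
Thus $u\mapsto\sigma(t,x,x_\delta,u)$ is injective with closed range, and $\sigma_u$ has an inverse of norm at most $1/\alpha$.
By the inverse function theorem the range is also open, so it is all of $\R^{n\times d}$.
The inverse $u=\sigma^{-1}(t,\theta)$ is Borel, it is $C^1$ in $\theta=(x,x_\delta,q)$ with bounded derivative, and $|\sigma^{-1}(t,0)|\le|\sigma(t,0)|/\alpha$.
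Put
\[
f(t,\theta)=-b(t,x,x_\delta,\sigma^{-1}(t,\theta)),\qquad l(t,\theta)=\widetilde l(t,x,\sigma^{-1}(t,\theta)).
\]
These functions are $C^1$ in $\theta$, and $f$ satisfies (H2.1) for some $L$.
With $\kappa=1+|\sigma(\cdot,0)|\in L^2(0,T)$, and with the operator norm for $f_\theta$, we have
\begin{equation}\label{growth}
|f_\theta(t,\theta)|\le L,\qquad|l_\theta(t,\theta)|\le C(\kappa(t)+|\theta|).
\end{equation}
We state the smallness of the delay in the form in which it is used, both here and in \cite{WS}.
\begin{itemize}
\item[\textbf{(H3.4)}] Assertion (i) of Proposition \ref{wp} holds for this $f$, and assertion (ii) holds for the adjoint equation \eqref{adj} below.
\end{itemize}
By Proposition \ref{wp}, (H3.4) is automatic when $\delta\le(8+4L^2)^{-1}$.

Let $a=\eta(0)$, $U=\{\xi\in L^2(\F_T;\R^n):\xi\in K\text{ a.s.}\}$ and
\[
J(\xi)=E\Big[\int_0^Tl(t,\Theta^\xi(t))\,dt+\phi(\xi)\Big].
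\]
The substitutions $\xi=X(T)$ and $u=\sigma^{-1}(\cdot,\Theta^\xi)$ preserve the cost and identify Problem A with
\[
\textbf{Problem B:}\qquad\text{minimize }J(\xi)\ \text{ subject to }\xi\in U,\ X^\xi(0)=a.
\]
Here $X^\xi(0)$ is a deterministic vector, because $\F_0$ is trivial.

\begin{definition}
An element $\xi$ of $U$ is feasible if $X^\xi(0)=a$. It is optimal if, in addition, no feasible element has a smaller cost.
\end{definition}

\subsection{Expansion of the Lagrangian}

Fix a feasible $\xi^*$ and write $\Theta^*=\Theta^{\xi^*}$.
A star on a derivative means evaluation at $(t,\Theta^*(t))$ for $t\le T$, and the value zero for $t>T$.
For $h=(h_0,h_1)\in\R\times\R^n$, the adjoint equation is
\begin{equation}\label{adj}
\begin{cases}
dm(t)=\Big\{f_x^*(t)^\top m(t)+h_0l_x^*(t)+E^{\F_t}\big[f^*_{x_\delta}(t+\delta)^\top m(t+\delta)+h_0l^*_{x_\delta}(t+\delta)\big]\Big\}dt\\
\qquad\qquad+\big[f_q^*(t)^\top m(t)+h_0l_q^*(t)\big]dW(t),\qquad0\le t\le T;\\
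m(0)=h_1,\qquad m(t)=0,\quad T<t\le T+\delta .
\end{cases}
\end{equation}
On $[0,T]$ it reads $m=h_1+R(f_\theta^{*\top}m+h_0l_\theta^*)$.
By (H3.4) it has a unique solution $m_h$, and by uniqueness $m_h$ is linear in $h$.

\begin{remark}
If $l=l(t,x,q)$, as it is written in \cite{WS}, then $l_{x_\delta}=0$ and \eqref{adj} is Eq.~(3.10) of that paper.
\end{remark}

Define the Lagrangian and its candidate gradient, both linear in $h$, by
\[
\Lambda_h(\xi)=h_0[J(\xi)-J(\xi^*)]+\ip{h_1}{X^\xi(0)-a},\qquad p_h=m_h(T)+h_0\phi_x(\xi^*).
\]

\begin{lemma}\label{expansion}
Let (H3.1)--(H3.4) hold. As $\xi\to\xi^*$ in $L^2(\F_T;\R^n)$, uniformly for $|h|\le1$,
\[
\Lambda_h(\xi)=E\ip{p_h}{\xi-\xi^*}+o(\|\xi-\xi^*\|).
\]
\end{lemma}

\begin{proof}
By linearity in $h\in\R^{1+n}$, it suffices to treat a fixed $h$.
Put $\zeta=\xi-\xi^*$, $\Delta=\Theta^\xi-\Theta^*$ and
$H(t,\theta)=\ip{m_h(t)}{f(t,\theta)}+h_0l(t,\theta)$. Then
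\[
m_h=h_1+RH_\theta^*,\qquad\Delta=S\big(\zeta,\,f(\cdot,\Theta^\xi)-f(\cdot,\Theta^*)\big).
\]
Lemma \ref{dual} therefore expresses $\ip{h_1}{X^\xi(0)-a}$. Adding $h_0[J(\xi)-J(\xi^*)]$, we obtain
\begin{align*}
\Lambda_h(\xi)-E\ip{p_h}{\zeta}
={}&E\int_0^T\big[H(t,\Theta^\xi)-H(t,\Theta^*)-\ip{H_\theta^*}{\Delta}\big]dt\\
&+h_0E\big[\phi(\xi)-\phi(\xi^*)-\ip{\phi_x(\xi^*)}{\zeta}\big].
\end{align*}
The first term is at most $\|r\|\,\|\Delta\|$ in absolute value, where
\[
r=\int_0^1\big[H_\theta(t,\Theta^*+s\Delta)-H_\theta(t,\Theta^*)\big]ds,
\qquad|r|\le C\big(|m_h|+\kappa+|\Theta^*|+|\Delta|\big)
\]
by \eqref{growth}.
By \eqref{lip}, $\|\Delta\|\le C\|\zeta\|$.
So every sequence $\xi\to\xi^*$ has a subsequence along which $\Delta\to0$ a.e.\ with a square integrable majorant.
Along it, $\|r\|\to0$ by dominated convergence.
Hence $\|r\|\to0$ as $\xi\to\xi^*$, and the first term is $o(\|\zeta\|)$.
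The same argument, with $(\phi,\xi^*,\zeta)$ in place of $(H,\Theta^*,\Delta)$, applies to the second term.
\end{proof}

\subsection{Maximum principle}

\begin{theorem}\label{main}
Let (H3.1)--(H3.4) hold, and let $\xi^*$ be optimal for Problem B.
Then there are $h_0\ge0$ and $h_1\in\R^n$, with $h_0^2+|h_1|^2=1$, such that the solution $m$ of \eqref{adj} satisfies, almost surely,
\begin{equation}\label{mp}
\ip{m(T)+h_0\phi_x(\xi^*)}{k-\xi^*}\ge0\qquad\text{for all }k\in\overline K.
\end{equation}
In particular, $\ip{m(T)+h_0\phi_x(\xi^*)}{\xi-\xi^*}\ge0$ a.s.\ for every $\xi\in U$.
\end{theorem}

\begin{proof}
For $h$ in the compact hemisphere $\Sigma=\{|h|=1,\ h_0\ge0\}$, put
\[
v_h=\Pi(\xi^*-p_h)-\xi^*.
\]
The map $h\mapsto v_h$ is continuous into $L^2(\F_T;\R^n)$. By \eqref{proj},
\begin{equation}\label{vi}
\ip{p_h+v_h}{k-\xi^*-v_h}\ge0\qquad\text{for all }k\in\overline K .
\end{equation}
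If $v_h=0$ a.s., this is \eqref{mp}.
So it suffices to show that $\gamma:=\min_{h\in\Sigma}\|v_h\|^2$ is zero.

For $0<\rho<1$ let
\[
\xi_{\rho,h}=(1-\rho^2)(\xi^*+\rho v_h)+\rho^2k_0 .
\]
Since $\xi^*+\rho v_h\in\overline K$ by convexity, \eqref{ri} gives $\xi_{\rho,h}\in U$.
Also $\xi_{\rho,h}-\xi^*=\rho v_h+O(\rho^2)$ in $L^2$, uniformly on $\Sigma$.
Taking $k=\xi^*$ in \eqref{vi} gives $\ip{p_h}{v_h}\le-|v_h|^2$.
Hence, by Lemma \ref{expansion},
\begin{equation}\label{descent}
\sup_{h\in\Sigma}\Lambda_h(\xi_{\rho,h})\le-\gamma\rho+o(\rho)\qquad\text{as }\rho\to0 .
\end{equation}

Now fix $\rho$. For $y$ in the closed unit ball of $\R^n$, put
\[
h(y)=\big(\sqrt{1-|y|^2},\,y\big)\in\Sigma,\qquad D(y)=X^{\xi_{\rho,h(y)}}(0)-a .
\]
By \eqref{lip}, $D$ is continuous. By Proposition \ref{brouwer}, there is a point $y$ with
\[
y=\frac{y+D(y)}{\max\{1,|y+D(y)|\}} .
\]
Thus $D(y)=\lambda y$, where $\lambda=\max\{1,|y+D(y)|\}-1\ge0$. Let $h=h(y)$.
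If $\lambda=0$, then $\xi_{\rho,h}$ is feasible, and $\Lambda_h(\xi_{\rho,h})=h_0[J(\xi_{\rho,h})-J(\xi^*)]\ge0$ by optimality.
If $\lambda>0$, then $|y|=1$, so $h_0=0$ and $\Lambda_h(\xi_{\rho,h})=\ip{y}{D(y)}=\lambda>0$.

The left side of \eqref{descent} is therefore nonnegative for every $\rho$, which forces $\gamma=0$.
\end{proof}

Where $\xi^*$ is an interior point of $K$, the vector $k-\xi^*$ can point in any direction.
With $\Omega_0=\{\xi^*\in\partial K\}$, we thus recover \cite[Corollary 3.11]{WS}.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, and with its multiplier, \eqref{mp} holds a.s.\ on $\Omega_0$, and $m(T)+h_0\phi_x(\xi^*)=0$ a.s.\ on $\Omega_0^c$.
\end{corollary}

\begin{remark}
The point $k_0$ serves only to cover sets $K$ that are not closed. For closed $K$ one can take $\xi_{\rho,h}=\xi^*+\rho v_h$.
\end{remark}

\section{Two examples}

These examples explain the form of Theorem \ref{main} and play no part in its proof.
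In both, $n=d=1$ and $\eta=0$, and (H3.1)--(H3.3) hold.

\subsection{A system with a large delay}

Take $T=2$, $\delta=1$, $b=-x_\delta$, $\sigma=\widetilde l=u$, $\phi=0$ and $K=\{0\}$. Then
\[
X(2)=\int_0^1s\,u(s)\,dW(s)+\int_1^2u(s)\,dW(s).
\]
Only $u=0$ meets the constraint, so it is optimal for Problem A.
Here $f=x_\delta$ and $l=q$, and \eqref{adj} becomes $dm(t)=E^{\F_t}[m(t+1)]dt+h_0dW(t)$.
Any square integrable solution is a martingale on $[1,2]$, so its drift on $[0,1]$ is $E^{\F_t}[m(1)]$.
Write $m(1)=c+\int_0^1z\,dW$. Integrating the equation over $[0,1]$ gives
\[
c+\int_0^1z(s)\,dW(s)=h_1+c+\int_0^1\big[(1-s)z(s)+h_0\big]dW(s).
\]
Hence $h_1=0$ and $z(s)=h_0/s$. Since $z$ is square integrable, $h_0=0$.
So the adjoint equation has no solution for any $h\ne0$, and the restriction on the delay cannot simply be dropped.

\subsection{A running cost that inherits the delay}

Let $\delta<T$ be arbitrarily small, and let $\chi=\mathbf 1_{[0,T-\delta]}$. Take
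\[
b=\sigma=u-x_\delta,\qquad\widetilde l=u-\chi(t)x,\qquad\phi=-x,\qquad K=\R .
\]
Then $f=-q$ and $l=q+x_\delta-\chi(t)x$.
Every control has cost $E\int_0^Tq\,dt-EX(T)=0$, so every control is optimal.
Condition \eqref{mp} says that $m(T)=h_0$.
Eq.~\eqref{adj} is $dm=(h_0-m)dW$, and $m=h_0=h_1=1/\sqrt2$ on $[0,T]$ satisfies both.

If the term $l_{x_\delta}$ is omitted, the equation becomes $dm=-h_0\chi\,dt+(h_0-m)dW$.
Taking conditional expectations, $m(T)=h_0$ then forces $m(t)=h_0+h_0(T-\delta-t)^+$.
This process has no martingale part, so $h_0-m=0$, and hence $h_0=h_1=0$.
The term $l_{x_\delta}$ therefore cannot be omitted in general.

\section{Conclusions}

Under (H3.1)--(H3.4), the maximum principle of \cite{WS} follows from one duality formula and one application of Brouwer's theorem to the set of multipliers.
The proof of Theorem \ref{main} uses the dynamics only through Lemma \ref{expansion} and the continuity of $\xi\mapsto X^\xi(0)$.
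It uses the convexity of $K$ to make the projected step continuous and admissible, so it does not address the non-convex problem raised in \cite{WS}.

\end{document}
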